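# The Uniqueness Threshold for Efficient and Financially Fair Collective Investment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite group of risk-averse expected-utility agents with common beliefs chooses a bounded payoff from a convex set of equally priced alternatives, and divides it. When there is only one alternative, Pareto efficiency and financial fairness are known to select exactly one scheme. We ask when this remains true if there is a choice. Let $\lambda$ be the second eigenvalue of the composite iteration of Pazdera, Schumacher and Werker, and let $\Delta$ be the Hilbert distance between the prices that define fairness and the group's shadow prices. The solution is unique if $\lambda\cosh^2(\Delta/4)<1$ at every solution. This threshold is sharp for every collective and every risk: beyond it, the risk belongs to a continuum of solutions in a suitable market. Uniqueness holds in all markets and for all claim values if and only if the agents are equicautious HARA. For any other utility functions whose domains are bounded below, suitable claim values and frictionless markets produce arbitrarily many solutions. We also characterize the finite frictionless asset structures that guarantee uniqueness for all collectives, beliefs, pricing measures and endowments.

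**Keywords:** risk sharing, collective investment, financial fairness, incomplete markets, aggregation of preferences.

## 1 Introduction

The board of a collective pension fund decides how to invest and how to divide the proceeds. Two requirements are natural. The design should be Pareto efficient, and each participant should receive a claim whose value, at agreed prices, equals that participant's contribution. A design with both properties is called *Pareto efficient and financially fair* (PEFF). The concept is attractive because, for a given investment, it leaves no discretion: exactly one division qualifies. Our subject is whether it also settles the investment.

For a given risk, existence and uniqueness go back to Gale (1977), Gale and Sobel (1979), and Bühlmann and Jewell (1979); see Balasko (1979) for existence under more general preferences. Pazdera, Schumacher and Werker (2017), henceforth PSW, compute the solution by a globally convergent *composite iteration*. Its asymptotic rate is the second eigenvalue $\lambda$ of a Jacobian matrix. This eigenvalue vanishes for the equicautious HARA collectives of Wilson (1968). PSW close by asking whether it has an economic meaning, as a measure of the failure of preferences to aggregate.

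Efficient collective investment was studied by Wilson (1968) and Xia (2004). Gale and Machado (1982) combine fairness with the operation of a jointly owned enterprise. The closest work to ours is that of Pazdera, Schumacher and Werker (2016), who give sufficient conditions for a unique PEFF investment scheme, together with an iterative algorithm. Their conditions are not used here, and we do not claim that ours contain them. Later work includes Bao et al. (2017) on multiperiod sharing, Branger et al. (2023) on individual welfare, and Chen et al. (2026) on regulatory uncertainty. We know of no earlier sharp condition for uniqueness in the investment problem, and of no characterization of the collectives or the markets for which it holds.

It turns out that the uniqueness problem and the question about $\lambda$ have a common answer. In an incomplete market, the shadow prices of the collective generally differ from the prices that define fairness. Let $\Delta$ be the Hilbert distance between the two. Under the assumptions of Section 2, we prove the following.

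1. *The threshold.* The solution is unique if $\lambda\cosh^2(\Delta/4)<1$ at every solution. Conversely, take any collective, any risk, and any $\Delta$ for which the product exceeds 1. After a coin toss is adjoined, there is a market in which the risk has this value of $\Delta$ and lies in a continuum of solutions (Theorems 5.3 and 5.4). So $\lambda$ measures exactly how much disagreement about prices the collective can absorb.

2. *The collectives.* Uniqueness in every market, for all claim values, characterizes equicautious HARA preferences (Theorem 6.1). If a collective with utility domains bounded below has two solutions in some market, then it has arbitrarily many in suitable frictionless markets with riskless initial capital (Corollary 6.3). This applies to any two power utility agents with different risk aversion.

3. *The markets.* A finite frictionless asset structure guarantees uniqueness for all collectives, beliefs, pricing measures and endowments if and only if certain determinants do not change sign over the martingale measures (Theorem 5.7). It is sufficient that the market is at most one asset short of completeness. It is necessary that the martingale measures form a simplex.

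The same product $\lambda\cosh^2(\Delta/4)$ is also the sharp bound for the local rate of the composite iteration when an investment step in a finite frictionless market is included.

Several ideas are borrowed. Counting solutions by their indices follows Dierker (1972). The constant in the threshold is that of the Kantorovich inequality, and a similar threshold occurs in Strang (1962) for symmetrized products of positive matrices. The determinant criterion rests on a form of the all-minors matrix-tree theorem (Chaiken, 1982), and resembles the injectivity criteria of Müller et al. (2016). Asking separately about all markets and about all utilities follows Kramkov and Sîrbu (2006). Theorem 6.2 is in the spirit of Mas-Colell (1977), but holds preferences fixed.

Sections 2 and 3 set up the problem, and Section 4 collects tools. Section 5 treats the threshold and the markets, Section 6 the collectives, and Section 7 computation. Section 8 concludes.

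## 2 Notation and assumptions

There are $n\ge2$ agents. They compute expected utility under a probability measure $P$, and values under a pricing measure $Q$. Random variables that agree almost surely are identified.

**Assumption 2.1** The utility function $u_i:(b_i,\infty)\to\mathbb R$, where $b_i\in[-\infty,\infty)$, is twice continuously differentiable with $u_i'>0$ and $u_i''<0$. It satisfies $u_i'(b_i+)=\infty$ and $u_i'(\infty)=0$. The claim value of agent $i$ is a number $v_i>b_i$.

The family $(u_i,v_i)_{i=1}^n$ is a *collective*. We write $T_i=-u_i'/u_i''$ for risk tolerance, and put $b=\sum b_i$, $v=\sum v_i$, and $D=(b,\infty)$. A *risk* is a random variable $X$ with values in a compact subset of $D$ and with $E^Q[X]=v$.

**Assumption 2.2** The measures $P$ and $Q$ are equivalent, with $dQ/dP\in L^2(P)$. The opportunity set $\mathcal X$ is a nonempty convex set of risks, closed under almost sure convergence, whose members take values in a common compact interval $A\subset D$.

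A *market* is a triple $(P,Q,\mathcal X)$ satisfying this assumption, on an arbitrary state space.

We also use *frictionless markets*. These have finitely many states, all with positive probability under $P$ and $Q$. An endowment $X_0$, which is a risk, and linearly independent excess payoffs $Z_1,\dots,Z_k$ with $E^Q[Z_j]=0$ are given. The opportunity set consists of all $D$-valued payoffs
$$X_\theta=X_0+\sum_{j}\theta_jZ_j .$$
Dynamic trading on a finite event tree is a special case. Lemma 3.3 relates frictionless markets to Assumption 2.2.

Finally, $H=\{a\in\mathbb R^n:\sum a_i=0\}$, and "osc" denotes the (essential) supremum minus the (essential) infimum.

## 3 The investment and allocation problem

### 3.1 Definitions

**Definition 3.1** A *scheme* is a vector $(Y_1,\dots,Y_n)$ of random variables such that $Y_i$ takes values in a compact subset of $(b_i,\infty)$ and $\sum Y_i\in\mathcal X$. It is *efficient* if no scheme weakly raises every $E^P[u_i(Y_i)]$ and strictly raises one. It is *fair* if $E^Q[Y_i]=v_i$ for all $i$. A *solution* is a scheme with both properties.

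As in PSW, efficiency is relative to all schemes, fair or not.

### 3.2 Borch's parametrization

We use logarithmic utility weights $a\in\mathbb R^n$. Let $f_i:\mathbb R\to(b_i,\infty)$ be the inverse of $-\log u_i'$, so that $f_i'=T_i\circ f_i$. Following Borch (1962), define $J$ and $y_i$ on $D\times\mathbb R^n$ by
$$y_i(x;a)=f_i\big(a_i-\log J(x;a)\big),\qquad \sum_i y_i(x;a)=x. \tag{3.1}$$
These functions are continuously differentiable, and
$$\partial_x\log J=-\frac1{\sum_lT_l(y_l)},\qquad \partial_xy_i=\frac{T_i(y_i)}{\sum_lT_l(y_l)}. \tag{3.2}$$
The division $y(x;a)$ uniquely maximizes $\sum e^{a_i}u_i(y_i)$ subject to $\sum y_i=x$. The maximum $U(x;a)$ is strictly concave in $x$, with derivative $J(x;a)$. A division determines its weights up to an additive constant.

**Lemma 3.2** *For any convex set $\mathcal X$ of risks, a scheme is efficient if and only if it equals $y(X;a)$ for some $a$ and some $X\in\mathcal X$ with*
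$$E^P[J(X;a)(X'-X)]\le0\qquad(X'\in\mathcal X). \tag{3.3}$$
*Under Assumption 2.2, each $a$ determines exactly one such payoff $X^a$, and $a\mapsto X^a$ is locally Lipschitz into $L^2(P)$.*

*Proof.* By separation, an efficient scheme maximizes a nonzero, nonnegative combination of expected utilities. No weight is zero, since a small sure transfer away from an agent with zero weight would then increase the combination. Conversely, maximizers for positive weights are efficient. They are the schemes $y(X;a)$ for which $X$ maximizes $E^P[U(X;a)]$, and (3.3) is the first-order condition.

Under Assumption 2.2, $\mathcal X$ is weakly compact in $L^2(P)$, and the objective is norm continuous and strictly concave. So there is exactly one maximizer. Write $J^a=J(X^a;a)$. Adding (3.3) for $a$ and $a'$ gives
$$E^P\big[(J^{a'}-J^a)(X^{a'}-X^a)\big]\ge0. \tag{3.4}$$
On compact sets, $-\partial_xJ$ is bounded away from zero and $J$ is Lipschitz in $a$. Hence (3.4) gives $\|X^{a'}-X^a\|_{L^2(P)}\le C|a'-a|$. □

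The solutions therefore correspond one-to-one to the zeros in $H$ of the *excess value mapping*
$$V(a)=\big(E^Q[y_i(X^a;a)]-v_i\big)_{i=1}^n\in H.$$
This mapping is unchanged when a constant is added to $a$. It is locally Lipschitz because $dQ/dP\in L^2(P)$.

**Lemma 3.3** *If $b$ is finite, a frictionless opportunity set can be replaced by a subset satisfying Assumption 2.2 without changing the efficient schemes.*

*Proof.* Translate so that all $b_i=0$, and normalize $\max a_i=0$. Every agent receives less than $x$, and some agent receives at least $x/n$. Thus
$$\min_i u_i'(x)\le J(x;a)\le\max_i u_i'(x/n).$$
For $0<\varepsilon<\min X_0$, the payoffs $X_\theta\ge\varepsilon$ form a compact set, with $X_\theta\le v/\min_s Q(s)$. Their maximizer $X$ satisfies $E^P[J(X;a)(X_0-X)]\le0$. The negative terms of this sum are bounded uniformly in $a$ and $\varepsilon$. A state with $X=\varepsilon$ would contribute a term that tends to infinity as $\varepsilon\downarrow0$, uniformly in $a$. For small $\varepsilon$ the constraint therefore never binds, and by concavity $X$ is the unrestricted maximizer. □

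### 3.3 The second eigenvalue and the pricing gap

For a division $Y=y(X;a)$ and a vector $c\in\mathbb R^n$, put
$$\tau_i=T_i(Y_i),\quad \tau=\sum_i\tau_i,\quad m_i=E^Q[\tau_i],\quad \bar c=\sum_i\frac{\tau_i}{\tau}c_i,\quad \|c\|^2=\sum_im_ic_i^2.$$
Call $c$ *centered* if $\sum m_ic_i=0$. Define a matrix $K$ by
$$(Kc)_i=E^Q[\tau_i\bar c]/m_i.$$
At a fair division, $K$ is the Jacobian of the composite iteration in logarithmic coordinates (PSW, equation (7.4)). It is self-adjoint for $\|\cdot\|$, with quadratic form $E^Q[\tau\bar c^2]$, and
$$\|c\|^2-E^Q[\tau\bar c^2]=E^Q\Big[\sum_i\tau_i(c_i-\bar c)^2\Big].$$
Its largest eigenvalue is thus 1, and is simple. The second is
$$\lambda=\max\{E^Q[\tau\bar c^2]: c\text{ centered},\ \|c\|=1\}\in[0,1).$$
We have $\lambda=0$ exactly when all tolerance shares $\tau_i/\tau$ are constant.

The *shadow measure* $R$ is the probability measure with $dR/dP$ proportional to $J(X;a)$. The *pricing gap* is its Hilbert distance from $Q$:
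$$\Delta=\operatorname{osc}\log w,\qquad w=J(X;a)\frac{dP}{dQ}.$$

To cover unbounded densities we use a finer quantity. Let $\chi(t)=(1+t)^2/(4t)=\cosh^2(\frac12\log t)$, and define
$$\rho=\inf_{\eta>0}\ \max\{E^Q[\chi(\eta w)\,\tau\bar c^2]:c\text{ centered},\ \|c\|=1\}.$$
Both $w$ and $1/w$ are $Q$-integrable, so $\rho$ is finite. If $\Delta<\infty$, choosing $\eta$ with $|\log(\eta w)|\le\Delta/2$ shows that
$$\rho\le\lambda\cosh^2(\Delta/4). \tag{3.5}$$
We write $\rho(a)$ for the value of $\rho$ at $y(X^a;a)$.

## 4 Preliminaries

**Theorem 4.1** (PSW, Corollary 5.10) *Under Assumption 2.1, each risk $X$ has exactly one vector $a\in H$ such that $E^Q[y_i(X;a)]=v_i$ for all $i$.*

We call these the *fair weights* of $X$, and $y(X;a)$ its *fair division*. For fixed $X$, the derivative of $a\mapsto E^Q[y(X;a)]$ is $\operatorname{diag}(m)(I-K)$, which is symmetric and positive definite on $H$. By the implicit function theorem, the fair weights are continuously differentiable in the finite-dimensional perturbations of $X$ and $Q$ used below.

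We need three properties of the Brouwer degree of a continuous mapping $V:H\to H$. If $(a-a^*)\cdot V(a)>0$ on a sphere around $a^*$, the degree on the enclosed ball is 1. If there are finitely many zeros, the degree is the sum of their indices. A zero with nonsingular derivative has index equal to the sign of the determinant.

For the last tool, let the states be $1,\dots,N$, and let $Z_1,\dots,Z_k$ be linearly independent, with $k\ge1$. Let $\mathcal Q$ be the set of strictly positive probability measures under which every $Z_j$ has mean zero. We assume that this set of *martingale measures* is nonempty, so that $k<N$. For disjoint events $S_1,\dots,S_k$, put
$$d(Q)=\det\big(E^Q[Z_j1_{S_i}]\big)_{i,j=1}^k. \tag{4.1}$$
This vanishes on $\mathcal Q$ unless the events and the complement of their union form a partition $\pi$ into $k+1$ nonempty blocks. In that case we write $d_\pi$. The vectors $E^Q[Z1_S]$ sum to zero over the blocks. Hence reordering the blocks, or omitting a different one, changes $d_\pi$ only by a sign that is independent of $Q$.

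**Lemma 4.2** *Let $C_{st}=C_{ts}>0$ and $(\mathcal Lg)(s)=\sum_tC_{st}(g(s)-g(t))$. For $Q,R\in\mathcal Q$, let $g_l$ solve $(\mathcal Lg_l)(s)=Q(s)Z_l(s)$, and put $B_{jl}=E^R[Z_jg_l]$. Then $\det B$ is a positive multiple of*
$$\sum_\pi C_\pi\,d_\pi(Q)\,d_\pi(R). \tag{4.2}$$
*Here $\pi$ runs over partitions into $k+1$ blocks, and $C_\pi$ is the sum, over forests whose components are these blocks, of the product of the edge weights $C_{st}$.*

*Proof.* The functions $g_l$ exist and are unique up to constants, which do not affect $B$. Delete row $N$ from the oriented incidence matrix of the complete graph and from the matrices $(Q(s)Z_j(s))$ and $(R(s)Z_j(s))$. Call the results $G$, $W_Q$ and $W_R$. Then $\mathcal L_0=G\operatorname{diag}(C)G^\top$ is positive definite and $B=W_R^\top\mathcal L_0^{-1}W_Q$. Therefore
$$\det(\mathcal L_0+zW_QW_R^\top)=\det\mathcal L_0\,\det(I+zB).$$
Expand the left side by the Cauchy–Binet formula and compare coefficients of $z^k$. This gives
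$$\det\mathcal L_0\det B=\sum_{\mathcal E}\Big(\prod_{e\in\mathcal E}C_e\Big)\det[G_{\mathcal E}\ W_Q]\,\det[G_{\mathcal E}\ W_R],$$
where $\mathcal E$ runs over sets of $N-1-k$ edges. Sets containing a cycle contribute zero. The others are forests with $k+1$ components. In each component that does not contain state $N$, replace one row by the sum of that component's rows. The matrix becomes block triangular, and $\det[G_{\mathcal E}\ W_Q]=\pm d_\pi(Q)$. The same sign occurs for $R$. □

## 5 Main results

### 5.1 Below the threshold

Assumptions 2.1 and 2.2 are in force in this subsection.

**Lemma 5.1** *Fix $a$ and $\rho'>\rho(a)$. For all sufficiently small centered $c$,*
$$c\cdot\big(V(a+c)-V(a)\big)\ge(1-\rho')\|c\|^2.$$

*Proof.* Choose $\eta$ for which the maximum in the definition of $\rho(a)$ is below $\rho'$. Put
$$g=\log\frac{J^{a+c}}{J^a},\qquad \tilde\tau_i=\int_0^1f_i'\big(a_i-\log J^a+s(c_i-g)\big)\,ds,\qquad \tilde w=\eta w\int_0^1e^{sg}\,ds,$$
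and let $\tilde\tau=\sum\tilde\tau_i$ and $\tilde c=\sum c_i\tilde\tau_i/\tilde\tau$. When the weights change from $a$ to $a+c$, agent $i$'s payoff changes by $\tilde\tau_i(c_i-g)$. The total changes by $\tilde\tau(\tilde c-g)$. Thus
$$c\cdot\big(V(a+c)-V(a)\big)=\sum_ic_i^2E^Q[\tilde\tau_i]-E^Q[\tilde\tau\tilde cg],$$
while (3.4) becomes
$$E^Q[\tilde w\tilde\tau g(\tilde c-g)]\ge0.$$
For real $p,g$ and positive $t$, maximization over $g$ gives
$$pg+tg(p-g)\le\chi(t)p^2. \tag{5.1}$$
Combining these three relations, we obtain
$$c\cdot\big(V(a+c)-V(a)\big)\ge\sum_ic_i^2E^Q[\tilde\tau_i]-\sum_{i,l}c_ic_l\,E^Q\Big[\chi(\tilde w)\frac{\tilde\tau_i\tilde\tau_l}{\tilde\tau}\Big].$$
As $c\to0$, the variable $g$ is uniformly bounded and tends to zero in probability, by Lemma 3.2. By dominated convergence, the coefficients on the right converge to those of the quadratic form $\|c\|^2-E^Q[\chi(\eta w)\tau\bar c^2]$. The claim follows from the choice of $\eta$. □

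**Lemma 5.2** *There are positive constants $\varepsilon$ and $C$, depending only on the collective and on $A$, such that $a\cdot V(a)\ge\varepsilon\operatorname{osc}a-C$.*

*Proof.* If $b$ is finite, put $s_i=(v_i-b_i)/(v-b)$. Otherwise put $s_i=1$ for one agent with $b_i=-\infty$, and $s_i=0$ for the others. The payoffs $W_i=v_i+s_i(X^a-v)$ are fair, sum to $X^a$, and lie in fixed compact subsets of the utility domains.

Let $Y=y(X^a;a)$ and $\psi_i=-\log u_i'$. Since $\psi_i(Y_i)=a_i-\log J^a$ and $\sum(Y_i-W_i)=0$,
$$a\cdot V(a)=E^Q\Big[\sum_i\psi_i(Y_i)(Y_i-W_i)\Big].$$
For $y$ outside a suitable compact subinterval of $(b_i,\infty)$, the factors $\psi_i(y)$ and $y-W_i$ have the same sign, and $|y-W_i|\ge\varepsilon$. Hence the $i$-th term is at least $\varepsilon|\psi_i(Y_i)|-C/n$. Finally, $\sum_i|a_i-\log J^a|\ge\operatorname{osc}a$. □

**Theorem 5.3** *Under Assumptions 2.1 and 2.2, a solution exists. A solution with $\rho<1$ is an isolated zero of $V$ in $H$. If $\rho<1$ at every solution, there is exactly one solution. In particular, this holds if*
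$$\lambda\cosh^2(\Delta/4)<1$$
*at every solution.*

*Proof.* By Lemma 5.2, the zero set of $V$ in $H$ is compact, and the degree on a large ball is 1. So a zero exists.

Let $a$ be a zero with $\rho(a)<1$. For small nonzero $h\in H$, let $c$ be the centered vector that differs from $h$ by a constant. By Lemma 5.1,
$$h\cdot V(a+h)=c\cdot V(a+c)>0.$$
Thus $a$ is isolated and has index 1. If this holds at every zero, there are finitely many, and their number equals the degree. □

A condition in terms of the data alone is given in Proposition 7.3.

### 5.2 Above the threshold

We now vary the risk and keep the division fair. Let $X_\theta=X_0+\sum\theta_jZ_j$, where $X_0$ is a risk and the $Z_j$ are bounded with value zero. Let $a(\theta)$ be the fair weights of $X_\theta$, and define the continuously differentiable functions
$$F_j(\theta)=E^P[J(X_\theta;a(\theta))Z_j].$$
For the opportunity set $\{X_\theta:\theta\in\Theta\}$, with $\Theta$ convex, Lemma 3.2 shows that $\theta\in\Theta$ gives a solution exactly when
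$$F(\theta)\cdot(\theta'-\theta)\le0\qquad(\theta'\in\Theta). \tag{5.2}$$

At $\theta=0$, let $g_l$ be the derivative of $-\log J(X_\theta;a(\theta))$ with respect to $\theta_l$. The derivative of agent $i$'s payoff is $\tau_i(\partial_la_i+g_l)$. It has value zero, and these derivatives sum to $Z_l$. Hence
$$Lg_l=Z_l,\qquad\text{where}\quad Lg=\sum_i\tau_i\Big(g-\frac{E^Q[\tau_ig]}{m_i}\Big). \tag{5.3}$$
Since $E^Q[gLg]$ is a positive combination of variances of $g$, the kernel of $L$ consists of the constants. We also have
$$B_{jl}:=-\partial_lF_j(0)=E^Q[wZ_jg_l]. \tag{5.4}$$
If $F_j(0)=0$, any solution of (5.3) can be used in (5.4).

**Theorem 5.4** *Take any collective and any risk $X_0$, and let $\lambda$ be the second eigenvalue of its fair division. Suppose $0<\Delta<\infty$ and $\lambda\cosh^2(\Delta/4)>1$. Adjoin a coin $\xi\in\{-1,1\}$ that is fair and independent under $Q$. There are a measure $P$ and a bounded payoff $Z$ of value zero with the following properties.*

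*(a) For all small $\varepsilon>0$, the opportunity set $\{X_0+\theta Z:|\theta|\le\varepsilon\}$ has at least three solutions.*

*(b) There are arbitrarily small compact convex sets $\Theta\subset\mathbb R^2$ for which $\{X_0+\theta_1Z+\theta_2\xi:\theta\in\Theta\}$ has an arc of solutions through $\theta=0$.*

*In both cases the fair division of $X_0$ is a solution with gap $\Delta$. As the sets shrink, the second eigenvalues and gaps of all solutions converge uniformly to $\lambda$ and $\Delta$.*

*Proof.* Choose $dP/dQ$ proportional to $e^{\xi\Delta/2}/J(X_0;a(0))$. Up to an irrelevant positive factor, $w=e^{\xi\Delta/2}$. Let $c$ be a centered eigenvector of $K$ for $\lambda$, with $\|c\|=1$. Put
$$\zeta=1-1/w,\qquad Z=\tau\bar c\,\zeta,\qquad\kappa=\cosh(\Delta/2),\qquad\mu=\frac{\lambda}{1-\lambda}.$$
Since $E^Q[\tau\bar c]=0$, independence gives $E^Q[Z]=E^Q[wZ]=0$. In particular $F_1(0)=0$.

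The function $g=\bar c\,(\zeta+\mu E^Q[\zeta])$ satisfies
$$E^Q[\tau_ig]/m_i=\lambda c_i(1+\mu)E^Q[\zeta]=\mu c_iE^Q[\zeta],$$
and so $Lg=Z$. We have
$$E^Q[\zeta]=1-\kappa,\qquad E^Q[w\zeta]=\kappa-1,\qquad E^Q[w\zeta^2]=2(\kappa-1).$$
Using $(1+\kappa)/2=\cosh^2(\Delta/4)$, we find from (5.4)
$$B_{11}=\lambda\big(2(\kappa-1)-\mu(\kappa-1)^2\big)=2\mu(\kappa-1)\big(1-\lambda\cosh^2(\Delta/4)\big)<0. \tag{5.5}$$

For (a), it follows that $F_1$ is positive immediately to the right of 0. Either it has a zero in $(0,\varepsilon]$, or $F_1(\varepsilon)>0$. In both cases some positive $\theta$ satisfies (5.2). The same argument gives a negative solution, and $\theta=0$ is a third.

For (b), note that $F_2(0)=E^Q[w\xi]>0$. Solve
$$\phi'(t)=-\frac{F_1(t,\phi(t))}{F_2(t,\phi(t))},\qquad\phi(0)=0.$$
Near zero, $\phi$ is twice continuously differentiable, with $\phi'(0)=0$ and $\phi''(0)=B_{11}/F_2(0)<0$. Let $\Theta$ be the convex hull of its graph over a small interval $[-\varepsilon,\varepsilon]$ on which it is concave. At every point of that graph, $F=F_2\cdot(-\phi',1)$ is an outer normal to $\Theta$. So (5.2) holds along the whole graph.

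The last assertion holds because the $\tau_i$ and $\log J$ of the fair division of $X_\theta$ converge uniformly as $\theta\to0$. □

The two theorems together answer the question of PSW.

**Corollary 5.5** *Fix a collective and the distribution of a risk under $Q$. Consider all markets in which the fair division of a risk with that distribution is a nonisolated solution. Let $\Delta^*$ be the infimum of its pricing gaps in these markets, with $\inf\emptyset=\infty$. Then*
$$\lambda=\frac1{\cosh^2(\Delta^*/4)}.$$

### 5.3 Determinate asset structures

**Lemma 5.6** *Let $b$ be finite. If the fair division of $X_0$ is a solution in a frictionless market, and the matrix (5.4) has negative determinant, then there is another solution.*

*Proof.* Near the solution, define on $H\times\mathbb R^k$
$$\hat V(a,\theta)=\big(E^Q[y_i(X_\theta;a)]-v_i\big)_i,\qquad G(a,\theta)=-\big(E^P[J(X_\theta;a)Z_j]\big)_j.$$
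The partial derivatives $\hat V_a$ and $G_\theta$ are positive definite. Eliminating $\theta$ from $G=0$ turns $\hat V$ into $V$. Eliminating $a$ from $\hat V=0$ turns $G$ into $-F$. The two Schur complement formulas for the joint Jacobian therefore give
$$\det G_\theta\,\det V'=\det\hat V_a\,\det B.$$
So the solution has index $-1$. By Lemmas 3.3 and 5.2, the total degree is 1. □

In particular, when $b$ and the state space are finite, multiplicity in Theorem 5.4(a) survives the removal of the position limits.

Call the asset structure $(Z_1,\dots,Z_k)$ *determinate* if its frictionless market has at most one solution for every collective, every $P$, every $Q\in\mathcal Q$, and every endowment.

**Theorem 5.7** *A finite asset structure with $\mathcal Q\neq\emptyset$ is determinate if and only if, for all disjoint events $S_1,\dots,S_k$, the determinant (4.1) does not take both positive and negative values on $\mathcal Q$.*

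*Proof.* For any positive random variables $\tau_i$, with $m_i=E^Q[\tau_i]$, the operator in (5.3) satisfies $Q(s)(Lg)(s)=(\mathcal Lg)(s)$, where
$$C_{st}=Q(s)Q(t)\sum_i\tau_i(s)\tau_i(t)/m_i. \tag{5.6}$$

Assume the sign condition. Every term in (4.2) is then nonnegative. One term is positive: take as singleton blocks $k$ states at which the vectors $Z(s)\in\mathbb R^k$ are independent. Hence the matrix of Lemma 4.2 is always nonsingular.

Consider two solutions, with totals $X,X'$, weights $a,a'$, and marginal utilities $J,J'$. By (3.3), their shadow measures $R,R'$ belong to $\mathcal Q$. Put $g=\log(J/J')$. By (3.1),
$$Y_i'-Y_i=\tilde\tau_i(a_i'-a_i+g)$$
for positive random variables $\tilde\tau_i$. These differences have value zero. Thus $X'-X=Lg$, where $L$ is formed from the $\tilde\tau_i$. Writing $X'-X=\sum\theta_lZ_l$, we get
$$(\mathcal Lg)(s)=Q(s)\sum_l\theta_lZ_l(s).$$
Let $h=-e^{-g}=-J'/J$. Whenever $g(s)\ne g(t)$, multiply $C_{st}$ by the positive number $(g(s)-g(t))/(h(s)-h(t))$. With these new edge weights the same equation holds for $h$. For the corresponding matrix of Lemma 4.2 we have $(B\theta)_j=E^R[Z_jh]$. This is a multiple of $E^{R'}[Z_j]=0$. Hence $\theta=0$, and the solutions coincide by Theorem 4.1.

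Conversely, suppose $d_\pi(Q)d_\pi(R)<0$ for some $\pi$ and some $Q,R\in\mathcal Q$. Take $n=k+1$ agents, one for each block. Let $\tau_i$ equal 1 on block $i$ and $\varepsilon$ elsewhere. As $\varepsilon\downarrow0$, the weights (5.6) have positive limits within blocks and tend to zero between blocks. Only the term of $\pi$ survives in (4.2). Fix $\varepsilon>0$ so small that the sum is negative.

It remains to realize these tolerances. Choose a positive continuous function $1/T_i$ on $(0,\infty)$ with value $1/\tau_i(s)$ at each $s=1,\dots,N$. Arrange that its integral over $[s,s+1]$ is $\log((s+1)/s)$ for $s<N$, and that it equals $1/x$ near zero and near infinity. Put
$$u_i'(x)=\exp\Big(-\int_1^x\frac{dz}{T_i(z)}\Big).$$
Then Assumption 2.1 holds, and $u_i'(s)=1/s$ at every state $s$. Set $X_0(s)=ns$ and $v_i=\sum_s sQ(s)$, and take $P(s)$ proportional to $sR(s)$. The scheme $Y_i(s)=s$ is fair and has shadow measure $R$, so it is a solution. Its tolerances are the $\tau_i$. By Lemmas 4.2 and 5.6 there is another solution. □

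**Corollary 5.8** *Consider a finite asset structure with $\mathcal Q\ne\emptyset$.*

*(a) If $k\ge N-2$, it is determinate.*

*(b) If it is determinate, the closure $\overline{\mathcal Q}$ is a simplex.*

*(c) If $k=1$, it is determinate if and only if the asset gains in exactly one state or loses in exactly one state.*

*Proof.* (a) A partition into $k+1$ blocks has at most one block that is not a singleton. If that block is omitted, $d_\pi(Q)$ is a constant times a product of probabilities.

(b) Let $Q^*$ be a vertex of $\overline{\mathcal Q}$, with support $S$. The vectors $(1,Z(s))$, $s\in S$, are independent. So $\sum Q^*(s)Z(s)=0$ is, up to scale, the only relation among the $Z(s)$ with $s\in S$.

Fix distinct $s,t\in S$, and extend $S\setminus\{t\}$ to a set of $k$ states with independent payoff vectors. Use as events the pair $\{s,t\}$ and the other $k-1$ states as singletons. Then $d(Q)$ is a nonzero constant, times a product of probabilities, times
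$$Q(s)/Q^*(s)-Q(t)/Q^*(t).$$
By Theorem 5.7, the functions $Q\mapsto Q(s)/Q^*(s)$, $s\in S$, are totally ordered on $\overline{\mathcal Q}$. Let $s^*$ give the smallest. No other vertex has a support containing $S$, so every other vertex vanishes at $s^*$. Each vertex thus charges a state that no other vertex charges, and the vertices are linearly independent.

(c) If $s$ is the only state with a gain, $E^Q[Z1_S]$ is nonnegative when $s\in S$ and nonpositive otherwise. A single loss state is treated symmetrically. If there are at least two states of each kind, let $S$ contain one of each. Martingale measures can distribute the value of the gains, and separately that of the losses, in any positive proportions. So $E^Q[Z1_S]$ takes both signs. □

## 6 Equicautious HARA collectives

Utility functions are *equicautious HARA* if $T_i(x)=\sigma x+\beta_i$ with a common $\sigma$. Their connection with linear sharing and unanimity is classical (Wilson, 1968; Amershi and Stoeckenius, 1983). We show that uniqueness of fair investment alone forces this form.

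Call a collective *proportional* if the function
$$\Psi(t)=\frac{u_i'(v_i+tT_i(v_i))}{u_i'(v_i)},$$
including its domain, is the same for all $i$.

**Theorem 6.1** *For a collective satisfying Assumption 2.1, the following are equivalent:*

*(i) every market has exactly one solution;*

*(ii) every market with four states has finitely many solutions;*

*(iii) the fair division of every risk has $\lambda=0$;*

*(iv) the collective is proportional.*

*These properties hold for all claim values if and only if the utility functions are equicautious HARA.*

*Proof.* Put $a_i^0=-\log u_i'(v_i)$ and $s_i=T_i(v_i)/\sum_lT_l(v_l)$. By (3.1), property (iv) is equivalent to
$$y_i(x;a^0)=v_i+s_i(x-v)\qquad(x\in D,\ i=1,\dots,n). \tag{6.1}$$
This rule is fair for every risk. So (iv) implies that every solution has weights $a^0$ up to a constant, which gives (i). It gives (iii) by (3.2). Clearly (i) implies (ii).

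By Theorem 5.4(b), property (ii) implies that $\lambda=0$ for every two-point risk. So does (iii). Assume this, and fix $x\in D$. Consider the risk that equals $x$ with probability $\varepsilon$, and equals $x_\varepsilon=(v-\varepsilon x)/(1-\varepsilon)$ otherwise. Its fair weights $a_\varepsilon$ stay bounded as $\varepsilon\downarrow0$, by Lemma 5.2 applied to a singleton opportunity set. Any limit point $a$ satisfies $y_i(v;a)=v_i$, and hence equals $a^0$ up to a constant. Since $\lambda=0$,
$$\partial_xy_i(x;a_\varepsilon)=\partial_xy_i(x_\varepsilon;a_\varepsilon).$$
In the limit, $\partial_xy_i(x;a^0)=s_i$. This proves (6.1).

Suppose now that (iv) holds for all claim values. Changing one claim at a time shows that $\Psi$ does not depend on them. Thus
$$u_i'(x+tT_i(x))=u_i'(x)\Psi(t)$$
for all $i$ and $x$. Solving for $T_i(x)$ at a fixed $t\ne0$ shows that $T_i$ is continuously differentiable. Logarithmic differentiation in $t$ shows that $T_i(x+tT_i(x))/T_i(x)$ depends only on $t$. Its derivative at $t=0$ is $T_i'(x)$, which is therefore a common constant.

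Conversely, for equicautious HARA utilities the ratio defining $\Psi$ is $\exp(-\int_0^t(1+\sigma z)^{-1}dz)$. Assumption 2.1 forces $\sigma\ge0$, and forces the domain to be $\{t:1+\sigma t>0\}$. □

Outside the proportional case, the two principles place very little restriction on the investment, even without constraints or a risky endowment.

**Theorem 6.2** *Let $b$ be finite. Let $X^1,\dots,X^M$ be risks on a finite space $(\Omega_0,Q_0)$ with full support, and let $a^1,\dots,a^M$ be their fair weights. Suppose that no two of the functions $J_j=J(\,\cdot\,;a^j)$ are constant multiples of each other.*

*For every $\varepsilon>0$ there is a frictionless market on a finite set $\Omega\supset\Omega_0$, with riskless endowment $v$, such that $Q(\Omega_0)>1-\varepsilon$ and $Q(\,\cdot\mid\Omega_0)=Q_0$. This market has $M$ distinct solutions whose totals are within $\varepsilon$ of $X^1,\dots,X^M$ on $\Omega_0$.*

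*Proof.* For $x\in D^M$, define the matrix $\Gamma_{jl}(x)=J_j(x_j)(x_l-v)$. We first show that $C=0$ is the only matrix for which
$$\phi(x)=\sum_{j,l}C_{jl}\Gamma_{jl}(x)\ge0\qquad(x\in D^M).$$
Divide by $J_j(x_j)$ and let $x_j\downarrow b$. This gives
$$C_{jj}(b-v)+\sum_{l\ne j}C_{jl}(x_l-v)\ge0.$$
Letting one $x_l$ tend to infinity shows that $C_{jl}\ge0$ for $l\ne j$. Letting all $x_l$ tend to $b$ shows that the row sums are nonpositive.

The function $\phi$ has a minimum at $(v,\dots,v)$, so $\sum_jJ_j(v)C_{jl}=0$ for every $l$. Summing over $l$ shows that all row sums vanish. Then $\phi$ vanishes on the whole diagonal, and so does its gradient. Therefore $\sum_jJ_j(t)C_{jl}=0$ for all $l$ and all $t\in D$.

Put $z_j=J_j(t)/J_j(v)$. Expanding the square and using these identities gives
$$\sum_{j,l}J_j(v)C_{jl}(z_j-z_l)^2=0.$$
All terms are nonnegative, and for $j\ne l$ some $t$ gives $z_j\ne z_l$. So the off-diagonal entries vanish, and hence $C=0$.

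By compactness of the unit sphere, there is a finite set $\Omega_1\subset D^M$ such that every nonzero $C$ makes $\phi$ negative somewhere on $\Omega_1$. Equivalently, the matrices $\Gamma(x)$, $x\in\Omega_1$, generate $\mathbb R^{M\times M}$ as a convex cone. This property persists under small perturbations.

Let $\Omega$ be the disjoint union of $\Omega_0$ and $\Omega_1$. Let $Q$ be $(1-\delta)Q_0$ plus $\delta$ times the uniform measure on $\Omega_1$. Extend $X^j$ by $X^j(x)=x_j$, and add a constant to restore the value $v$. Call the result $\hat X^j$. As $\delta\downarrow0$, the added constants tend to zero and the fair weights $\hat a^j$ tend to $a^j$. For small $\delta$, the matrices
$$\hat\Gamma_{jl}(\omega)=J(\hat X^j(\omega);\hat a^j)\,(\hat X^l(\omega)-v),\qquad\omega\in\Omega,$$
therefore generate the whole space as a convex cone. In particular, $-\sum_\omega\hat\Gamma(\omega)$ is a nonnegative combination of them. This yields a strictly positive probability measure $P$ with $E^P[\hat\Gamma]=0$.

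In the market spanned by the payoffs $\hat X^l-v$, each pair $(\hat X^j,\hat a^j)$ now satisfies (3.3). The resulting solutions are distinct because their weights are. □

**Corollary 6.3** *If $b$ is finite and the collective is not proportional, then for every $M$ some frictionless market with riskless endowment has at least $M$ solutions.*

*Proof.* By Theorem 6.1, some four-state market has two distinct solutions. Their functions $J(\,\cdot\,;a)$ are not multiples of each other. Otherwise their totals would maximize the same strictly concave functional, and Theorem 4.1 would make the solutions equal. So, for some $x$, the ratio $J(x;a)/J(v;a)$ differs between them. Along the segment joining the two totals, this ratio varies continuously with the fair weights. Choose $M$ risks at which it takes different values, and apply Theorem 6.2. □

For power utility with relative risk aversion $\gamma_i$, we have $\Psi(t)=(1+t/\gamma_i)^{-\gamma_i}$. The corollary therefore applies, for all claim values, as soon as two of the $\gamma_i$ differ.

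## 7 Rate of convergence

With an investment step, the composite iteration becomes $a\mapsto\Phi(a)$, where
$$E^Q\big[f_i\big(\Phi_i(a)-\log J(X^a;a)\big)\big]=v_i\qquad(i=1,\dots,n);$$
compare Pazdera, Schumacher and Werker (2016). Its fixed points are the solutions. It commutes with the addition of constants, and we regard it as acting modulo constants.

**Proposition 7.1** *At a solution in a frictionless market, the Jacobian of $\Phi$, modulo constants, has spectral radius at most $\rho$. If $\rho<1$, the iteration therefore converges locally, with asymptotic rate at most $\rho$. The bound $\lambda\cosh^2(\Delta/4)$ is attained in a suitable frictionless market for every finite-state risk with $\lambda>0$ and every finite $\Delta>0$.*

*Proof.* By the implicit function theorem, $X^a$ and $\Phi$ are defined and continuously differentiable near the solution. Let $g$ be the derivative of $\log J^a$ in direction $c$. It is characterized by
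$$\tau(\bar c-g)\in\operatorname{span}(Z_1,\dots,Z_k),\qquad E^Q[wgZ_j]=0\quad(j=1,\dots,k). \tag{7.1}$$
We have $(\Phi'c)_i=E^Q[\tau_ig]/m_i$. Since $E^Q[\tau g]=E^Q[\tau\bar c]$, the centered vectors form an invariant subspace.

Let $c$ be a centered, possibly complex, unit eigenvector with eigenvalue $z$. Taking the inner product with $c$ gives $|z|\le E^Q[\tau|g||\bar c|]$. From (7.1),
$$E^Q[w\tau|g|^2]\le E^Q[w\tau|g||\bar c|].$$
Now (5.1) gives $|z|\le E^Q[\chi(\eta w)\tau|\bar c|^2]$ for every $\eta>0$. Splitting $c$ into real and imaginary parts yields $|z|\le\rho$.

For attainment, use $P$, $Z$ and $c$ from the proof of Theorem 5.4; their definitions make sense for every $\Delta>0$. The function $g=\bar c(1+1/w)/2$ satisfies (7.1). Hence $\Phi'c=\lambda\cosh^2(\Delta/4)\,c$. □

Global convergence can be obtained by adjusting the weights in the manner of Negishi (1960).

**Proposition 7.2** *Under Assumptions 2.1 and 2.2, suppose $\rho(a)\le\rho_0<1$ for all $a$. For every starting point in $H$ and all sufficiently small $t>0$, the iteration $a\mapsto a-tV(a)$ converges linearly to the unique solution.*

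*Proof.* Take a closed ball in $H$, centered at the solution $a^*$, that contains the starting point. On this ball the $m_i$ are bounded below by some $m_*>0$, and $V$ has a Lipschitz constant $C$. Put $\beta=(1-\rho_0)m_*$. By Lemma 5.1, the lower right derivative of $s\mapsto h\cdot V(a^*+sh)$ is at least $\beta|h|^2$ within the ball. Hence $(a-a^*)\cdot V(a)\ge\beta|a-a^*|^2$, and
$$|a-tV(a)-a^*|^2\le(1-2t\beta+t^2C^2)\,|a-a^*|^2.$$
Any $t<2\beta/C^2$ will do. □

The hypothesis can be checked without computing a solution.

**Proposition 7.3** *Under Assumptions 2.1 and 2.2, suppose the $T_i$ are differentiable with $\sigma_-\le T_i'\le\sigma_+$. Let $\operatorname{osc}\log J^a\le\ell$ for all $a$, and let $\Delta_0=\operatorname{osc}\log(dP/dQ)$ be finite. The hypothesis of Proposition 7.2 holds if*
$$\sinh\frac{(\sigma_+-\sigma_-)\ell}{4}\ \sinh\frac{\ell+\Delta_0}{4}<1. \tag{7.2}$$
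*For power utilities one can take $\ell=(\max_i\gamma_i)\log(\max A/\min A)$.*

*Proof.* Put $\delta=(\sigma_+-\sigma_-)\ell$. As a function of $-\log J$, the quantity $\log\tau_i$ has derivative $T_i'(Y_i)$. So $\operatorname{osc}\log(\tau_i/\tau_l)\le\delta$ for all $i,l$.

The inequality of Hopf (1963) states that an averaging operator whose kernel has cross ratios at most $e^\delta$ contracts oscillations by the factor $\tanh(\delta/4)$. The matrix $K$ is the product of two such operators, namely $c\mapsto\bar c$ and $g\mapsto(E^Q[\tau_ig]/m_i)_i$. Hence $\lambda\le\tanh^2(\delta/4)$. Also $\Delta\le\ell+\Delta_0$. Condition (7.2) is equivalent to
$$\tanh^2(\delta/4)\cosh^2((\ell+\Delta_0)/4)<1,$$
so (3.5) applies. The last assertion follows from (3.2), since $\sum T_i(y_i)\ge x/\max\gamma_i$. □

**Example 7.4** Let $u_1(x)=\log x$ and $u_2(x)=2\sqrt x$, with claims $2/13$ and $1/13$. Let the risk take the values $9/64$ and $6$, with prices $64/65$ and $1/65$. Its fair division is $Y_1=(1/8,\,2)$ and $Y_2=(1/64,\,4)$. The first agent's tolerance shares are $4/5$ and $1/5$, and $m_1=m_2$. So $\lambda=9/25$, and Corollary 5.5 gives $e^{\Delta^*}=81$.

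In the three-agent example of PSW, the reported eigenvalue $0.197$ gives $e^{\Delta^*}\approx330$. Whenever that scheme is a solution, it is isolated unless the ratio of shadow prices to agreed prices varies across states by at least this factor.

## 8 Conclusions and further research

Once the risk is chosen by the collective, efficiency and financial fairness need not determine a design. They do so in every market only for proportional collectives, and in a frictionless market for every collective only under the sign condition of Theorem 5.7. In general they do so when $\lambda\cosh^2(\Delta/4)<1$ at every solution. This bound cannot be improved at any risk, and so it gives the second eigenvalue of the composite iteration an exact economic meaning.

We have not determined whether the composite iteration itself converges globally under the hypothesis of Proposition 7.2. It also remains to find the corresponding threshold when agents are paid at different dates, as in Bao et al. (2017), and the investment of the intervening buffer is part of the design.
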